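# A smoothness threshold for the usefulness of randomized traces in an Ornstein–Uhlenbeck model with measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the trace in the likelihood equation of a noisy Ornstein–Uhlenbeck process is estimated with $m$ simulated Gaussian vectors, the infill asymptotic variance is multiplied by $1+1/m$. We determine when this factor can be improved by estimators that call the smoother a bounded number of times, possibly adaptively, and use only inner products of the resulting vectors. The answer depends on the Hölder exponent $\alpha$ of the normalized spacings between sites, which are assumed bounded above and below. If $\alpha>1/4$, a closed-form estimator that smooths the data three times and simulates nothing is efficient. If $\alpha<1/4$, the factor $1+1/m$ is asymptotically minimax among these estimators, and without a simulated vector none of them attains the rate $n^{1/4}$ uniformly. The positive result extends to additive Ornstein–Uhlenbeck models, and to periodic Matérn fields of smoothness $\nu>d/4$ in dimension $d\le3$, with known shape parameters and sufficiently smooth random designs.

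**Key words and phrases:** asymptotic efficiency, Gaussian process, infill asymptotics, measurement error, minimax lower bound, randomized trace, Weyl law.

## 1. Introduction

Let $Z$ be a centered Gaussian process with covariance $b\exp(-\theta|s-s'|)$. It is observed at sites $0=s_0<\dots<s_n=1$ with independent $N(0,1)$ errors, so that

$$\mathbf y\sim N(0,I+bK),\qquad K=K(\theta)=\big(e^{-\theta|s_i-s_j|}\big). \tag{1.1}$$

The magnitude $b$ lies in a known interval $[\underline b,\overline b]$, with $0<\underline b<\overline b$. Define

$$A(t)=tK(I+tK)^{-1},\qquad D(t)=\operatorname{tr}A(t),\qquad Q(t)=\mathbf y'A(t)[I-A(t)]\mathbf y. \tag{1.2}$$

The likelihood equation is $Q(t)=D(t)$, and the Fisher information is $\mathcal I_n(b)=\operatorname{tr}A(b)^2/(2b^2)$. We call $\hat b$ *efficient* if $\mathcal I_n(b)^{1/2}(\hat b-b)\to_{\mathcal D}N(0,1)$.

One run of the smoother $A(t)$ gives $Q(t)$, but not the trace $D(t)$. Following Girard (1989) and Hutchinson (1990), traces are commonly replaced by

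$$\widehat{\operatorname{tr}}\,F=\frac1m\sum_{l=1}^m\mathbf w_l'F\mathbf w_l, \tag{1.3}$$

where the *probes* $\mathbf w_l\sim N(0,I)$ are independent of each other and of $\mathbf y$. Girard (n.d.) analyzed the resulting equation in the equispaced setting of Chen, Simpson and Ying (2000), henceforth CSY. He proved that the asymptotic variance is multiplied by $1+1/m$ (his $n_{\mathrm R}$ is our $m$), and he expected the same factor in additive models.

Stein, Chen and Anitescu (2013) obtained the bound $1+1/m$ for symmetrized stochastic scores in general Gaussian models, and reduced the Monte Carlo variance with dependent probes. It can also be reduced by deflation (Meyer et al. (2021)) or by a preconditioner (Wenger et al. (2022)). The lower bounds we know concern traces and spectral sums of worst-case matrices (Wimmer, Wu and Zhang (2014), Meyer et al. (2021), Dereziński, Epperly and Meyer (2026)). They do not say whether any statistical efficiency must be lost in a given spatial model.

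The purpose of this paper is to answer that question for (1.1). We consider methods that, like the randomized likelihood equation, reach the sites only through the smoother and look at vectors only through their inner products. We allow a bounded number of calls. Some restriction of this kind is necessary, because in this test model a Kalman filter that reads the sites computes the exact likelihood.

Our first result is that, for spacings of Hölder exponent $\alpha>1/4$, no probe is needed and nothing is lost. For large $M$, the statistic $Q(M)$ is driven by the measurement errors, which play the part of a probe. A power law then carries the information back to $D(t)$, with a negligible error.

Our second result is that $1/4$ is the exact threshold. For $\alpha<1/4$ we construct designs whose small oscillations imitate a change in $b$. They show that Girard's factor cannot be improved, for any fixed $m$ and any bounded number of adaptive calls. These designs are nearly equispaced, and the process is exactly Ornstein–Uhlenbeck.

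Section 2 recalls the asymptotic background. Section 3 states the results, including extensions to multidimensional models in which exact traces are expensive. Section 4 contains the proofs. Section 5 discusses related techniques and the limits of the results.

## 2. Asymptotic background

### 2.1. Exact and randomized likelihood equations

The following theorem is recalled for comparison only.

**Theorem 2.1.** (CSY; Girard) *Let $s_i=i/n$, let $\theta=\theta_0$ be known, and let the true value $b_0$ be interior. A consistent root of the likelihood equation satisfies*

$$n^{1/4}(\hat b-b_0)\to_{\mathcal D}N\big(0,4\sqrt2\,\theta_0^{-1/2}b_0^{3/2}\big).$$

*For a consistent root of the randomized equation, the variance is multiplied by $1+1/m$.*

When $\theta_0$ is unknown, only $b_0\theta_0$ can be estimated consistently. The corresponding variance is $4\sqrt2(b_0\theta_0)^{3/2}$, and randomization multiplies it by the same factor.

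### 2.2. The local asymptotic minimax bound

A *loss* is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Let $\xi\sim N(0,1)$, and read $E\ell(c\xi)$ as $\ell(\infty)$ when $c=\infty$. We use the Hájek–Le Cam theorem in the following form; see Le Cam and Yang (2000) or van der Vaart (1998, Chapters 8 and 9).

**Theorem 2.2.** *Given a loss $\ell$, $J\ge0$ and $\varepsilon>0$, there is a finite set $\mathcal H\subset\mathbb R$ with the following property. Suppose that under $P_{n,0}$, for $h\in\mathcal H$,*

$$\log\frac{dP_{n,h}}{dP_{n,0}}=h\Delta_n-\frac{h^2J}2+o_p(1),\qquad \Delta_n\to_{\mathcal D}N(0,J).$$

*Then every sequence of statistics $T_n$ satisfies*

$$\liminf_n\max_{h\in\mathcal H}E_{n,h}\ell(T_n-h)\ge E\ell(J^{-1/2}\xi)-\varepsilon.$$

## 3. Results

Put $g_i=n(s_i-s_{i-1})$. For $0\le\alpha\le1$ and $L>1$, let $\mathcal S_n(\alpha,L)$ be the set of designs satisfying

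$$L^{-1}\le g_i\le L,\qquad |g_i-g_j|\le L\,(|i-j|/n)^\alpha\quad(i\ne j). \tag{3.1}$$

For $\alpha=0$ the second condition is vacuous.

First-order power laws for the trace of a smoother are classical (Silverman (1984), Kou (2003)). We need a remainder smaller than the square root of the main term.

**Lemma 3.1.** *Let $0<\alpha\le1/2$ and $N_n=(\theta/2)^{1/2}\sum_i(s_i-s_{i-1})^{1/2}$. Uniformly over $\mathcal S_n(\alpha,L)$ and $t\ge\underline b$,*

$$D(t)=N_nt^{1/2}+O\big((nt)^{1/2-\alpha}+t^{3/2}n^{-1/2}\big).$$

For a general sequence of positive semidefinite matrices $K$, we use the following condition.

**Condition (W).** There are $\gamma\in(0,1)$, $\delta>0$, $N_n\to\infty$ and $M_n\to\infty$ such that, for large $n$,

$$\int_{\underline b}^{M_n}\big|t^{-\gamma}D(t)-N_n\big|\,\frac{dt}t\le N_n^{1/2-\delta}.$$

By Lemma 3.1, (W) holds on $\mathcal S_n(\alpha,L)$ for every $\alpha>1/4$, with $\gamma=1/2$ and $M_n=\sqrt n$.

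Write $M=M_n$ and $U(t)=t^{-\gamma}Q(t)$, and let $\Pi$ be the projection onto $[\underline b,\overline b]$. The *probe-free estimator* is

$$\hat b_{\mathrm F}=\Psi\big(\Pi\Psi(\underline b)\big),\qquad \Psi(t)=\frac{\gamma}{1-\gamma}\,\frac{U(t)-U(M)}{U(M)/t-U(t)/M}, \tag{3.2}$$

with $\Psi(t)=\underline b$ if the denominator vanishes. It smooths $\mathbf y$ three times and does not require $N_n$.

For $m\ge1$, we compare it with two scoring steps on Girard's equation:

$$\hat b_{\mathrm R}=\Psi_{\mathrm R}\big(\Pi\Psi_{\mathrm R}(\underline b)\big),\qquad \Psi_{\mathrm R}(t)=t+t\,\frac{Q(t)-\widehat{\operatorname{tr}}A(t)}{\widehat{\operatorname{tr}}A(t)^2}. \tag{3.3}$$

### 3.1. Case $\theta_0$ known

**Theorem 3.1.** *Let $\mathbf y\sim N(0,I+bK)$, where the matrices $K$ satisfy (W) and $b\in[\underline b,\overline b]$ may depend on $n$. Then*

$$\hat b_{\mathrm F}-b=b\,\frac{Q(b)-D(b)}{\operatorname{tr}A(b)^2}+o_p\big(\mathcal I_n(b)^{-1/2}\big),$$

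*and $\hat b_{\mathrm F}$ is efficient.*

We now define the competitors. Let $V=(\mathbf y,\mathbf w_1,\dots,\mathbf w_m)$ and $B(t)=K(I+tK)^{-1}$. An *inner-product estimator of order $q$* observes successively

$$\Gamma_0=V'V,\qquad \Gamma_j=V'B(t_1)\cdots B(t_j)V,\quad j=1,\dots,q. \tag{3.4}$$

Each $t_j\ge0$ is a measurable function of $\Gamma_0,\dots,\Gamma_{j-1}$, and the estimate is a measurable function of $\Gamma_0,\dots,\Gamma_q$. These functions may depend on $n,\theta,\alpha,L,\underline b,\overline b$, but not on the design. Call this class $\mathcal E_n(m,q)$.

The matrices (3.4) determine $V'F(K)V$ for every $F(\lambda)=P(\lambda)/\prod_j(1+t_j\lambda)$ with $\deg P\le q$. Consider a procedure that makes $q'$ products with smoothers or with $K$, each applied to a linear combination of the vectors already available. If it bases its decisions on inner products, it therefore belongs to $\mathcal E_n(m,2q')$. In particular $\hat b_{\mathrm F}\in\mathcal E_n(0,6)$. Also, directly from (3.3), $\hat b_{\mathrm R}\in\mathcal E_n(m,4)$.

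**Theorem 3.2.** *In model (1.1) with $\theta$ known, fix $L>1$, $m\ge0$, $q\ge6$ and a loss $\ell$. Let*

$$\mathcal R_n=\inf_{\hat b\in\mathcal E_n(m,q)}\ \sup_{b\in[\underline b,\overline b]}\ \sup_{\mathcal S_n(\alpha,L)}E\,\ell\big(\mathcal I_n(b)^{1/2}(\hat b-b)\big).$$

*(a) If $1/4<\alpha\le1$, then $\mathcal R_n\to E\ell(\xi)$. The limit is attained by $\hat b_{\mathrm F}$ with $\gamma=1/2$ and $M=\sqrt n$.*

*(b) If $0\le\alpha<1/4$ and $m\ge1$, then $\mathcal R_n\to E\ell\big((1+1/m)^{1/2}\xi\big)$. The limit is attained by $\hat b_{\mathrm R}$.*

*(c) If $0\le\alpha<1/4$ and $m=0$, then $\mathcal R_n\to\ell(\infty)$. Thus no sequence in $\mathcal E_n(0,q)$ is uniformly $n^{1/4}$-consistent.*

**Remark 3.1.** At $\alpha=1/4$, the proof shows that $\liminf_n\mathcal R_n$ tends to the value in (b) or (c) as $L\to\infty$.

**Remark 3.2.** The estimator $\hat b_{\mathrm F}$ is unchanged when $\mathbf y$ is multiplied by a nonzero constant. It therefore estimates the signal-to-noise ratio without knowledge of the noise variance.

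### 3.2. Case $\theta_0$ unknown

**Theorem 3.3.** *Let the data have parameters $(b_0,\theta_0)$, and let the designs belong to $\mathcal S_n(\alpha,L)$ with $\alpha>1/4$. Compute $\hat b_{\mathrm F}$ with $\gamma=1/2$, $M=\sqrt n$ and $K=K(\theta_1)$, where $\theta_1$ is fixed and $b_0\theta_0/\theta_1\in[\underline b,\overline b]$. Then*

$$n^{1/4}\Big(\frac1n\sum_i g_i^{1/2}\Big)^{1/2}\big(\theta_1\hat b_{\mathrm F}-b_0\theta_0\big)\to_{\mathcal D}N\big(0,4\sqrt2\,(b_0\theta_0)^{3/2}\big).$$

For equispaced sites, this is the limit law that CSY obtained for exact maximum likelihood.

### 3.3. Multidimensional and additive models

The periodic Matérn covariance on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ is

$$\mathcal K(x)=\sum_{k\in\mathbb Z^d}(\theta^2+|2\pi k|^2)^{-\nu-d/2}e^{2\pi ik\cdot x}.$$

For fixed $p$, take $n$ i.i.d. sites $s_i=(s_i^1,\dots,s_i^p)\in(\mathbb T^d)^p$, and put $K_{ii'}=\sum_{j=1}^p\mathcal K(s_i^j-s_{i'}^j)$. Given the sites, let $\mathbf y\sim N(0,I+bK)$. The case $p=1$ is a single field, and $p>1$ is an additive model.

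**Theorem 3.4.** *Let $d\le3$, and let $\theta$ and $\nu>d/4$ be known. Suppose that the sites have a bounded joint density, whose $p$ marginals are bounded away from zero and Hölder of order $\alpha\in(d/4,1]$. Take $\gamma=d/(2\nu+d)$ and $M=n^\rho$, where $0<\rho<2\nu/d-1/2$. Then $\hat b_{\mathrm F}$ is efficient.*

*The same holds, with $d=1$ and $\nu=1/2$, for sites in $[0,1]^p$ and $\mathcal K(x)=e^{-\theta|x|}$. In that case the marginals need not be periodic.*

The last case covers the additive model discussed by Girard (n.d.). On these designs, three runs of the additive smoother give the factor $1$ in place of $1+1/m$.

## 4. Proofs

Constants $c,C>0$ do not depend on $n$. The eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\cdots$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$.

### 4.1. Proofs of preliminary results

**Lemma 4.1.** *Suppose $L^{-1}\le g_i\le L$. There are constants $c_1,c_2,c_3$, depending only on $L$ and $\theta$, for which the following hold.*

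*(i) $c_1n/k^2\le\lambda_k\le c_2n/k^2$ and $\lambda_k\ge2/(c_3n)$. In particular, $D(t)\le C(nt)^{1/2}$ for $t>0$.*

*(ii) If corresponding spacings of two designs have ratios $1+O(\epsilon)$, with $\epsilon\to0$, then so do corresponding eigenvalues.*

*(iii) Split $\{1,\dots,n\}$ into boundedly many intervals of lengths $n_j\ge3$. Let $T_j$ be the Laplacian of the cycle of length $n_j$, and let $G_j$ be the diagonal matrix of the $g_i$ in the $j$th interval. With $\mu=2\theta t/n$,*

$$D(t)=\sum_j\operatorname{tr}\big[\mu G_j(T_j+\mu G_j)^{-1}\big]+O(1),$$

*uniformly for complex $t$ in*

$$\mathcal T_n=\{\operatorname{Re}t\ge0,\ |t|\ge1/(2c_2n)\}\cup\{|t|\ge c_3n\}.$$

*Proof.* With $x_i=\theta g_i/n$, the Markov property gives

$$z'K^{-1}z=\frac{z_0^2+z_n^2}2+\sum_{i=1}^n\Big\{\frac{(z_i-z_{i-1})^2}{2\sinh x_i}+\frac{\tanh(x_i/2)}2(z_i^2+z_{i-1}^2)\Big\}. \tag{4.1}$$

All coefficients are positive, so the min-max principle gives (ii).

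Let $\nabla$ be the $n\times(n+1)$ difference matrix. Since $z_0^2+z_n^2\le C(n|\nabla z|^2+|z|^2/n)$, the form (4.1) is comparable to $n|\nabla z|^2+|z|^2/n$. The eigenvalues of $\nabla'\nabla$ are $4\sin^2(\pi(k-1)/(2n+2))$. This gives (i).

For (iii), put $G=\operatorname{diag}(g_i)$. By (4.1),

$$K^{-1}=\frac n{2\theta}\nabla'G^{-1}\nabla+\tfrac12(e_0e_0'+e_ne_n')+E_n,\qquad\|E_n\|=O(1/n). \tag{4.2}$$

Take $c_3$ large enough that all matrices to which $r_t$ is applied below have spectrum in $[0,c_3n/2]$. Here $r_t(x)=t/(t+x)$, so that $D(t)=\operatorname{tr}r_t(K^{-1})$. For $x$ in this interval and $t\in\mathcal T_n$, we have $|t+x|\ge(|t|+x)/3$. Hence

$$|r_t(x)|\le\frac{3|t|}{|t|+x},\qquad |r_t'(x)|\le\frac{9|t|}{(|t|+x)^2}. \tag{4.3}$$

Deleting $E_n$ moves each eigenvalue by $O(1/n)$. By (i) and (4.3), it changes the trace by $O((n|t|)^{-1/2})=O(1)$. A perturbation of bounded rank also changes the trace by $O(1)$, by interlacing and the bounded variation of $r_t$. We may therefore delete the second term of (4.2).

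Apart from one zero, $\nabla'G^{-1}\nabla$ has the spectrum of $G^{-1/2}\nabla\nabla'G^{-1/2}$. Finally, $\nabla\nabla'$ differs from $\bigoplus_jT_j$ by a matrix of bounded rank. ∎

The next lemma serves in two situations.

- **(A)** $\mathbb G=n^{-1}\mathbb Z/\mathbb Z$, $d=1$, $\kappa=2$, and $\mathcal L(k)=4n^2\sin^2(\pi k/n)$ for $-n/2<k\le n/2$.
- **(B)** $\mathbb G=\mathbb T^d$, $\kappa=2\nu+d$, and $\mathcal L(k)=(\theta^2+|2\pi k|^2)^{\kappa/2}$ for $k\in\mathbb Z^d$.

Give $\mathbb G$ its uniform probability measure, and let $\mathcal L$ also denote the corresponding Fourier multiplier. Put $\hat a_v(k)=v/(v+\mathcal L(k))$ and $\langle k\rangle=1+|k|$.

**Lemma 4.2.** *Let $L^{-1}\le f\le L$ and $\int(f(x+h)-f(x))^2dx\le C|h|^{2\alpha}$, where $0<\alpha\le1$. For $w\ge1$ and $W=wf$,*

$$\operatorname{tr}\big[W(\mathcal L+W)^{-1}\big]=\int\sum_k\hat a_{W(x)}(k)\,dx+O\big(w^{(d-2\alpha)/\kappa}\big).$$

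*Proof.* Let $\rho_{j,v}$ be the real even function with Fourier coefficients $\hat a_v^{\,j}$. Then $R_v=(\mathcal L+v)^{-1}$ has kernel $\rho_{1,v}(x-y)/v$, and

$$v\,\partial_v\rho_{j,v}=j(\rho_{j,v}-\rho_{j+1,v}). \tag{4.4}$$

The resolvent kernels are continuous because $\kappa>d$. With $E=W-v$, we have

$$(\mathcal L+W)^{-1}=R_v-R_vER_v+R_vE(\mathcal L+W)^{-1}ER_v.$$

Evaluate the kernels at $(x,x)$ with $v=W(x)$, multiply by $W(x)$, and integrate in $x$. The first term gives the stated main term.

Since $0\le(\mathcal L+W)^{-1}\le L/w$, the third term is bounded by a constant times

$$\iint\sup_{w/L\le v\le Lw}(\rho_{1,v}^2+\rho_{2,v}^2)(x-y)\,\big(f(x)-f(y)\big)^2dx\,dy. \tag{4.5}$$

For the second term, put $\varphi_v=\rho_{1,v}^2/v$. After symmetrization in $x$ and $y$, the term equals

$$-\frac12\iint(\varphi_{W(x)}-\varphi_{W(y)})(x-y)\,\big(W(y)-W(x)\big)\,dx\,dy.$$

Since $\partial_v\varphi_v=v^{-2}(\rho_{1,v}^2-2\rho_{1,v}\rho_{2,v})$, this too is bounded by a constant times (4.5).

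By (4.4), the supremum in (4.5) is at most $C\int_{w/L}^{Lw}\sum_{j\le3}\rho_{j,v}^2\,dv/v$. The first differences of $\hat a_v^{\,j}$ are $O(v\langle k\rangle^{\kappa-1}(v+\langle k\rangle^\kappa)^{-2})$. Parseval's identity therefore gives

$$\int\rho_{j,v}^2=O(w^{d/\kappa}),\qquad\int|h|^2\rho_{j,v}(h)^2dh=O(w^{(d-2)/\kappa}).$$

By Hölder's inequality, $\int|h|^{2\alpha}\rho_{j,v}(h)^2dh=O(w^{(d-2\alpha)/\kappa})$. This bounds (4.5). ∎

*Proof of Lemma 3.1.* Apply Lemma 4.1(iii) with one interval. Then apply Lemma 4.2 in situation (A), with $f=g$ and $w=2\theta nt$. Joining the two ends adds $O(|h|)$ to the squared modulus of continuity, which is allowed because $\alpha\le1/2$.

The main term is an average of Riemann sums of functions of bounded variation. Up to $O(1)$, it equals

$$\sum_{i=1}^n\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\mu g_i\,dx}{\mu g_i+4\sin^2(x/2)}=\sum_{i=1}^n\Big(\frac{\mu g_i}{4+\mu g_i}\Big)^{1/2}=N_nt^{1/2}+O(n\mu^{3/2}).\qquad∎$$

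### 4.2. Proofs of Theorems 3.1 and 3.3, and of the upper bounds in Theorem 3.2

*Proof of Theorem 3.1.* Write $N=N_n$, and let $R(u)=e^{-\gamma u}D(e^u)-N$ on $[\log\underline b,\log M]$.

From $t\,\partial_tA=A(I-A)$ we get $|R^{(k)}|\le C_k(R+N)$ for $k\ge1$. The case $k=1$ and (W) give $R+N\le CN$. On any subinterval of length $h\le1$, Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ give

$$|R|+h|R'|\le C_k\big(h^{-1}N^{1/2-\delta}+h^kN\big).$$

Taking $h=N^{-\delta/4}$ and $k$ large yields $\sup(|R|+|R'|)=o(\sqrt N)$. Thus, uniformly on $[\underline b,M]$,

$$t^{-\gamma}\operatorname{tr}A(I-A)=\gamma N+o(\sqrt N),\qquad t^{-\gamma}\operatorname{tr}A^2=(1-\gamma)N+o(\sqrt N). \tag{4.6}$$

Let $\mathbf x=(I+bK)^{-1/2}\mathbf y\sim N(0,I)$. Then

$$Q(t)=\mathbf x'F_t\mathbf x,\qquad F_t=A(t)[I-A(t)]+\frac btA(t)^2.$$

Put $\Xi(t)=Q(t)-\operatorname{tr}F_t$ and $c(t)=\gamma+(1-\gamma)b/t$. By (4.6),

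$$U(t)=Nc(t)+t^{-\gamma}\Xi(t)+o(\sqrt N).$$

Since $\operatorname{var}\Xi(t)\le CD(t)$, we have $M^{-\gamma}\Xi(M)=O_p((NM^{-\gamma})^{1/2})=o_p(\sqrt N)$.

On $[\underline b,\overline b]$, both $\Xi$ and its derivative have second moment $O(N)$. By the Cauchy–Schwarz inequality, uniformly on this interval,

$$\Xi(t)=O_p(\sqrt N),\qquad|\Xi(t)-\Xi(b)|\le|t-b|^{1/2}O_p(\sqrt N). \tag{4.7}$$

Definition (3.2) gives the identity

$$\Psi(t)-b=\frac{c(M)U(t)-c(t)U(M)}{(1-\gamma)\{U(M)/t-U(t)/M\}}.$$

The numerator is $\gamma t^{-\gamma}\Xi(t)+o_p(\sqrt N)$, and the denominator is $\gamma(1-\gamma)Nt^{-1}(1+o_p(1))$. Hence, uniformly on $[\underline b,\overline b]$,

$$\Psi(t)-b=\frac{t\,\Xi(t)}{\operatorname{tr}A(t)^2}+o_p(N^{-1/2}). \tag{4.8}$$

In particular, $\Pi\Psi(\underline b)-b=o_p(1)$. Substitute $t=\Pi\Psi(\underline b)$ in (4.8) and use (4.7). Since $F_b=A(b)$, this gives the stated expansion.

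Finally, $\Xi(b)$ is a sum of independent centered $\chi^2_1$ variables with weights in $[0,1]$. Its variance is $2\operatorname{tr}A(b)^2\to\infty$, so Lyapunov's theorem gives efficiency. ∎

*Upper bounds in Theorem 3.2.* Theorem 3.1 applies along every sequence of parameters and of designs in $\mathcal S_n(\alpha,L)$, $\alpha>1/4$. This gives the upper bound in (a).

For (b), we have exactly

$$\Psi_{\mathrm R}(t)-b=\frac{t\,\Xi_{\mathrm R}(t)}{\widehat{\operatorname{tr}}A(t)^2},\qquad\Xi_{\mathrm R}(t)=Q(t)-\widehat{\operatorname{tr}}F_t.$$

By Lemma 4.1(i), $\operatorname{tr}A(t)^2\asymp D(t)\asymp\sqrt n$ on $[\underline b,\overline b]$. With $N=\sqrt n$, the argument for (4.7) applies both to $\Xi_{\mathrm R}$ and to $\widehat{\operatorname{tr}}A^2-\operatorname{tr}A^2$. So (4.8) holds for $\Psi_{\mathrm R}$, with $\Xi_{\mathrm R}$ in place of $\Xi$. We conclude as before, using $\operatorname{var}\Xi_{\mathrm R}(b)=2(1+1/m)\operatorname{tr}A(b)^2$.

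The upper bound in (c) is trivial. ∎

*Proof of Theorem 3.3.* Let $b_1=b_0\theta_0/\theta_1$ and $\Sigma_j=b_jK(\theta_j)$, $j=0,1$. In $E=\Sigma_1^{-1}-\Sigma_0^{-1}$, the first terms of (4.2) cancel. Each $\Sigma_j$ has bounded diagonal, so $\|\Sigma_j^{1/2}\|_F^2=O(n)$ and

$$\|\Sigma_1^{1/2}E\Sigma_0^{1/2}\|_1=O(1).$$

Also $\Sigma_0\le C\Sigma_1$ by (4.1). The vector $\mathbf x=(I+\Sigma_1)^{-1/2}\mathbf y$ therefore has covariance $I+\Delta$, where

$$\Delta=(I+\Sigma_1)^{-1/2}\Sigma_1E\Sigma_0(I+\Sigma_1)^{-1/2},\qquad\|\Delta\|_1=O(1).$$

Write $\mathbf x=(I+\Delta)^{1/2}\mathbf x_0$ with $\mathbf x_0\sim N(0,I)$. Since $\|(I+\Delta)^{1/2}-I\|_1\le\|\Delta\|_1$, the difference $\mathbf x'F\mathbf x-\mathbf x_0'F\mathbf x_0$ has mean absolute value at most $C\|F\|$.

Apply this to $F_M$, $F_t$ and $\partial_tF_t$, with $b=b_1$. It follows that $Q$ differs from its version under $(b_1,\theta_1)$ by $O_p(1)$, uniformly on $[\underline b,\overline b]\cup\{M\}$. The proof of Theorem 3.1 is unaffected. By (4.6), $\theta_1^2/\mathcal I_n(b_1)\sim4\theta_1^2b_1^{3/2}/N_n$, which gives the stated variance. ∎

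### 4.3. Proof of the lower bounds in Theorem 3.2

Fix an interior $b_0$, a finite set $\mathcal H\ni0$, and $\bar h>\max_{\mathcal H}|h|$. Put

$$\beta=b_0^{1/2},\quad\Lambda=(2\theta n)^{1/2},\quad\tau=\Big(\frac8{\beta\Lambda}\Big)^{1/2},\quad b_h=b_0(1+h\tau),\quad\epsilon^2=\frac{32\bar h\tau}{m+1}.$$

Thus $\tau\asymp n^{-1/4}$ and $\epsilon\asymp n^{-1/8}$.

All designs below satisfy $|g_i-1|\le\epsilon$, so we use Lemma 4.1 with $L=2$. Part (iii) for the equispaced design, followed by part (ii), gives $D(t)/\Lambda\to\sqrt t/2$ for fixed $t\ne0$ with $\operatorname{Re}t\ge0$. These analytic functions are locally bounded in the open half-plane, so their derivatives converge locally uniformly there. Since $\operatorname{tr}A(t)^2=D(t)-tD'(t)$,

$$\tfrac12\tau^2\operatorname{tr}A(b_h)^2\to1,\qquad b_0\tau\,\mathcal I_n(b_h)^{1/2}\to1. \tag{4.9}$$

The proof has three parts. We first bound the functions of $K$ that an estimator can use. We then construct designs whose eigenvalue density, tested against these functions, is changed in a prescribed way. Finally we show that the estimator cannot distinguish this change from a change of variances.

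Let $\mathcal F$ be the set of functions

$$F(z)=\frac{P(z)(1+bz)^e}{\prod_{j=1}^q(1+t_jz)},$$

where $P$ is a real polynomial of degree at most $q$, $b,t_j\ge0$, and $e\in\{0,\frac12,1\}$. For a given design and a set $J$ of indices, put $\|F\|_J^2=\sum_{k\notin J}F(\lambda_k)^2$ and $\|F\|=\|F\|_\emptyset$.

**Lemma 4.3.** *Fix $R$ and $C_0$. For large $n$, all $F\in\mathcal F$ and all $J$ with $|J|\le R$,*

$$|F(z)|\le C(|z|/n)^{1/4}\|F\|_J\qquad\text{if }\operatorname{Re}z\ge0\text{ and }(C_0n)^{-1}\le|z|\le C_0n.$$

*Consequently $\|F\|\le C\|F\|_J$. Moreover, if $\tilde\lambda_k=\lambda_k(1+O(\epsilon))$, then*

$$\sum_k\big(F(\tilde\lambda_k)-F(\lambda_k)\big)^2\le C\epsilon^2\log n\,\|F\|^2. \tag{4.10}$$

*Proof.* Fix an integer $\varrho$ with $\varrho^2\ge8c_2/c_1$. Choose an integer $k_0\asymp(n/|z|)^{1/2}$ with $k_0>2R$ and $2\varrho^qk_0\le n$.

For $j=0,\dots,q$, the range $\varrho^jk_0\le k<2\varrho^jk_0$ contains at least $k_0/2$ indices outside $J$. It therefore yields an eigenvalue $z_j$ with $F(z_j)^2\le2\|F\|_J^2/k_0$. By Lemma 4.1(i), $z_j\asymp|z|$ and $z_{j+1}\le z_j/2$.

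On the right half-plane, $|1+tz|\asymp1+t|z|$ uniformly in $t\ge0$. So the factor multiplying $P$ has comparable moduli at $z,z_0,\dots,z_q$. Lagrange interpolation of $P$ at the $z_j$ proves the first claim.

The second claim follows by taking $z=\lambda_k$ for $k\in J$. Cauchy's estimate gives $|\lambda F'(\lambda)|\le Ck^{-1/2}\|F\|$ for $\lambda\asymp\lambda_k$, which proves (4.10). ∎

**Lemma 4.4.** *For each $\eta\in(0,1)$ there are designs indexed by $h\in\mathcal H$, with eigenvalues $\lambda_k^h$, such that*

$$|g_i-1|\le\epsilon,\qquad|g_i-g_j|\le C_\eta\,\epsilon\min(1,|i-j|/\sqrt n), \tag{4.11}$$

*and with the following property. Put*

$$a_k=\frac{b_0\lambda_k^0}{1+b_0\lambda_k^0},\qquad v_k^h=1-\frac{h\tau a_k}{m+1},$$

*and compute $\|F\|$ on design $0$. Then*

$$\limsup_n\ \sup_{F\in\mathcal F,\ \|F\|\le1}\Big|\sum_kF(\lambda_k^h)-\sum_kv_k^hF(\lambda_k^0)\Big|\le C\eta, \tag{4.12}$$

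*where $C$ does not depend on $\eta$.*

*Proof.* **Choice of frequencies.** For $\omega>0$, and with $\sigma=\sqrt t$, define

$$\psi_\omega(t)=t\,\partial_t\frac{\sigma\omega^2}{t+\omega^2}=\frac{\sigma\omega^2(\omega^2-t)}{2(\omega^2+t)^2},\qquad\chi(t)=\frac{\beta\sigma}{2(\beta+\sigma)}.$$

We use the classical integral

$$\int_0^\infty\frac{\log(1+\omega^2/\beta^2)}{\sigma^2+\omega^2}\,d\omega=\frac\pi\sigma\log(1+\sigma/\beta).$$

It shows that $\varsigma(d\omega)=\beta\log(1+\omega^2/\beta^2)(\pi\omega^2)^{-1}d\omega$ is a probability measure, and that $\int\psi_\omega\,d\varsigma=\chi$.

Let $\|f\|_*=\int_{i\mathbb R}|f(t)||t|^{-5/4}|dt|$. The map $\omega\mapsto\psi_\omega$ is continuous for this norm. By scaling, $\|\psi_\omega\|_*=C\omega^{1/2}$, which is $\varsigma$-integrable. We can therefore choose a finitely supported probability measure $\varsigma_\eta$ on $(0,\infty)$ and a small $\omega_0>0$ such that

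$$\Big\|\chi-\int\psi_\omega\,d(\varsigma_\eta-\delta_{\omega_0})\Big\|_*\le\eta. \tag{4.13}$$

Set

$$\pi_h=\frac{1-h/\bar h}2\,\varsigma_\eta+\frac{1+h/\bar h}2\,\delta_{\omega_0}.$$

**The designs.** Split $\{1,\dots,n\}$ into intervals of lengths $n_j=n\pi_h\{\omega_j\}+O(1)$, one for each atom $\omega_j$. Choose $\phi_j\in(2\pi/n_j)\mathbb Z$ with $\phi_j\sim2\omega_j\Lambda/n$. On the $j$th interval, let the normalized spacings be

$$1+\epsilon\cos(\phi_ji),\qquad i=1,\dots,n_j.$$

They sum to $n_j$ and end at $1+\epsilon$. This defines a design on $[0,1]$ satisfying (4.11). Write $D^h$ for its trace function.

**Expansion of the trace.** In the rest of this proof, $O(\cdot)$ terms may depend on $\eta$. Let $t\in\mathcal T_n$. On one interval, write $G_j=I+\epsilon E$ and $R=\mu(T_j+\mu)^{-1}$. The symbol of $R$ is

$$r(x)=\frac\mu{\mu+4\sin^2(x/2)}.$$

By (4.3), $|r|\le3$ and $r$ has uniformly bounded variation over a period. The Neumann series gives

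$$\operatorname{tr}\big[\mu G_j(T_j+\mu G_j)^{-1}\big]=\operatorname{tr}R-\sum_{p\ge1}(-\epsilon)^p\operatorname{tr}\big[(RE)^p(I-R)\big].$$

The terms $p\ge8$ contribute $O(n\epsilon^8)=O(1)$.

In the Fourier basis, $E$ is the average of the shifts by $\phi_j$ and $-\phi_j$. So, for $p\le7$ and large $n$,

$$\operatorname{tr}\big[(RE)^p(I-R)\big]=2^{-p}\sum_S\sum_x(1-r(x))\prod_{i=1}^pr(x+S_i\phi_j).$$

Here $x$ runs over the $n_j$ Fourier frequencies, and $S$ over walks with steps $\pm1$ and $S_0=S_p=0$. The odd terms vanish.

For $p=4,6$, replacing $\phi_j$ by $0$ costs $O(\epsilon^4n\phi_j)=O(1)$, by bounded variation. For the same reason, each sum over $x$ may be replaced by $\frac{n_j}{2\pi}\int_{-\pi}^\pi dx$ at a cost $O(1)$. After these replacements, the terms with $\phi_j=0$ are proportional to $n_j$, so their total is the same for all designs. Lemma 4.1(iii) now gives

$$D^h(t)=D^\circ(t)+\frac{\epsilon^2\Lambda}{16}\sum_j\frac{n_j}n\psi_{n,j}(t)+O(1), \tag{4.14}$$

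where $D^\circ$ does not depend on $h$, and

$$\psi_{n,j}(t)=-\frac{4n}{\pi\Lambda}\int_{-\pi}^\pi r(x)(1-r(x))\{r(x+\phi_j)-r(x)\}\,dx.$$

Bounded variation gives $\psi_{n,j}=O(1)$. The bound $\int|r|=O(|\mu|^{1/2})$ gives $\psi_{n,j}=O(|t|^{1/2})$.

For fixed imaginary $t\ne0$, rescale $x$ by $\Lambda/n$. The symbol tends to $\bar r(x)=t/(t+x^2)$, which satisfies

$$t\,\partial_t\bar r=\bar r(1-\bar r),\qquad\int_{\mathbb R}\bar r(x)\bar r(x+2\omega)\,dx=\frac{\pi\sigma^3}{2(t+\omega^2)}.$$

By symmetry, $\int\bar r(x)(1-\bar r(x))\bar r(x+2\omega)dx$ is obtained by applying $\frac12t\partial_t$ to the last expression. Dominated convergence therefore gives $\psi_{n,j}(t)\to\psi_{\omega_j}(t)$.

Next, on design $0$,

$$\operatorname{tr}A(t)A(b_0)=\frac{b_0D^0(t)-tD^0(b_0)}{b_0-t}.$$

After division by $\Lambda$, this tends to $\chi(t)$ for fixed imaginary $t\ne0$. By (4.3) and Lemma 4.1(i), the same ratio is $O(\min(1,|t|^{1/2}))$ on $\mathcal T_n$.

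Define

$$\Delta(t)=D^h(t)-D^0(t)+\frac{h\tau}{m+1}\operatorname{tr}A(t)A(b_0).$$

By (4.14) and the choices of $\epsilon$ and $\pi_h$, on $\mathcal T_n$ we have

$$\Delta(t)=\tau\Lambda\,e_n(t)+O(1),\qquad e_n(t)=O\big(\min(1,|t|^{1/2})\big), \tag{4.15}$$

and on the imaginary axis

$$e_n\to\frac h{m+1}\Big\{\chi-\int\psi_\omega\,d(\varsigma_\eta-\delta_{\omega_0})\Big\}.$$

Dominated convergence and (4.13) give $\limsup_n\|e_n\|_*\le\bar h\eta$.

**Passage to $\mathcal F$.** Consider the boundary of the half-annulus

$$\{\operatorname{Re}z\ge0,\ (c_3n)^{-1}\le|z|\le2c_2n\},$$

which encloses all the eigenvalues. Apply Cauchy's formula to $F(z)/z$. The difference in (4.12) equals

$$-\frac1{2\pi i}\oint F(z)\Delta(-1/z)\frac{dz}z.$$

With $t=-1/z$, Lemma 4.3 bounds its modulus by

$$C\oint|\Delta(t)|\,(n|t|)^{-1/4}\frac{|dt|}{|t|}, \tag{4.16}$$

where $C$ does not depend on $\eta$.

On the whole contour, $|z-\lambda|\ge(|z|+\lambda)/3$ for $\lambda\in[2/(c_3n),c_2n]$. Lemma 4.1(i) and (ii) then give $\Delta(t)=O(\epsilon(n|t|)^{1/2})$. We split the contour into three parts.

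- The part where $n|t|\le\epsilon^{-2}$, which includes the outer arc, contributes $O(\epsilon^{1/2})$.
- On the inner arc, $|t|=c_3n$ and $\Delta=O(n^{1/4})$ by (4.15). It contributes $O(n^{-1/4})$.
- On the remainder, $t$ is imaginary and (4.15) applies. It contributes at most $C\tau\Lambda n^{-1/4}\|e_n\|_*+O(\epsilon^{1/2})$.

Since $\tau\Lambda n^{-1/4}$ is a constant, (4.12) follows. ∎

Let $P_h$ be the model with magnitude $b_h$ and design $h$. In the eigenbasis of $K$, (3.4) reads

$$\Gamma_j=\sum_kF_j(\lambda_k)\zeta_k\zeta_k',\qquad F_j(\lambda)=\frac{\lambda^j}{\prod_{i\le j}(1+t_i\lambda)}, \tag{4.17}$$

with independent centered Gaussian vectors $\zeta_k=(\zeta_{k0},\dots,\zeta_{km})'$. Under $P_h$,

$$\lambda_k=\lambda_k^h,\qquad\operatorname{cov}\zeta_k=\operatorname{diag}(1+b_h\lambda_k^h,1,\dots,1).$$

Define an auxiliary model $P_h^*$ by (4.17) with

$$\lambda_k=\lambda_k^0,\qquad\operatorname{cov}\zeta_k=v_k^h\operatorname{diag}(1+b_h\lambda_k^0,1,\dots,1).$$

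Note that $P_0^*=P_0$.

**Lemma 4.5.** *The total variation distance between the laws of $(\Gamma_0,\dots,\Gamma_q)$ under $P_h$ and $P_h^*$ tends to zero when $n\to\infty$ and then $\eta\to0$. The convergence is uniform over $\mathcal E_n(m,q)$.*

*Proof.* Here constants do not depend on $\eta$ or on $\mathbf t=(t_1,\dots,t_q)$, provided $n\ge n_0(\eta)$.

**Fixed $\mathbf t$.** For $0\le l\le l'\le m$, let $e$ be half the number of zeros in the pair $(l,l')$. Apply Gram–Schmidt to obtain $\Phi_j^e\in\operatorname{span}(F_0,\dots,F_j)$ such that the functions $\Phi_j^e(\lambda)(1+b_0\lambda)^e$, $j\le q$, are orthonormal for $\|\cdot\|$. Lemma 4.3 supplies the required linear independence.

Let $X_{jll'}$ be $\sum_k\Phi_j^e(\lambda_k)\zeta_{kl}\zeta_{kl'}$ minus its mean under $P_0$. These variables form a vector $X=(X_0,\dots,X_q)$ of fixed dimension $d_0$, which is continuous in $\mathbf t$. For each $j$, $(X_0,\dots,X_j)$ is an invertible affine function of $(\Gamma_0,\dots,\Gamma_j)$, with coefficients depending only on $t_1,\dots,t_j$ and on design $0$.

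Realize all models with the same independent standard normals $\xi_{kl}$. Put $\tilde\Phi(\lambda)=\Phi_j^e(\lambda)(1+b_h\lambda)^e\in\mathcal F$. The coefficient of $\xi_{kl}\xi_{kl'}$ in $X_{jll'}$ is $\tilde\Phi(\lambda_k^h)$ under $P_h$, and $v_k^h\tilde\Phi(\lambda_k^0)$ under $P_h^*$.

The second coefficient is $1+O(\tau a_k)$ times the coefficient under $P_0$. Together with (4.10), this shows that both coefficient sequences are within $o(1)$ in $\ell^2$ of the sequence under $P_0$. By (4.12), the two means differ by at most $C\eta$. The two versions $X$ and $X^*$ therefore satisfy

$$E|X-X^*|\le C\eta. \tag{4.18}$$

The mean of $X^*$ is $O(\tau(\sum a_k^2)^{1/2})=O(1)$. Hence $X$ and $X^*$, being Gaussian quadratic forms with bounded means and variances, have bounded moments of every order.

For $u\in\mathbb R^{d_0}$, write $u'X=\sum_k\xi_k'M_k\xi_k+\text{const}$ with $M_k$ symmetric. Under $P_0$ we have $\sum_k\|M_k\|_F^2\ge|u|^2/2$, and each entry of $M_k$ is the value at $\lambda_k^0$ of a member of $\mathcal F$. With $R=2d_0+4$, Lemma 4.3 gives

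$$\sum_{k\notin J}\|M_k\|_F^2\ge c|u|^2\qquad\text{whenever }|J|\le R.$$

By the $\ell^2$ approximation, this also holds under $P_h$ and $P_h^*$. Keeping the terms of degrees $0$ and $R$ in the product gives

$$\prod_k(1+4\|M_k\|_F^2)\ge1+(c|u|^2)^R/R!.$$

In both models, therefore,

$$|Ee^{iu'X}|=\prod_k\det(I+4M_k^2)^{-1/4}\le C(1+|u|)^{-d_0-2}.$$

So $X$ and $X^*$ have uniformly bounded and uniformly Lipschitz densities $p_{\mathbf t}$ and $p_{\mathbf t}^*$, which are continuous in $\mathbf t$. By Fourier inversion and (4.18),

$$\sup_{\mathbf t,x}|p_{\mathbf t}(x)-p^*_{\mathbf t}(x)|\le C\int\min\big(\eta|u|,(1+|u|)^{-d_0-2}\big)du=:\varepsilon(\eta), \tag{4.19}$$

and $\varepsilon(\eta)\to0$ as $\eta\to0$.

If either density equals $y$ at $x$, it is at least $y/2$ on a ball of radius $cy\le1$ around $x$. The moment bounds then give

$$p_{\mathbf t}(x)+p_{\mathbf t}^*(x)\le C(1+|x|)^{-d_0-1}. \tag{4.20}$$

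**Adaptive $\mathbf t$.** Each $t_j$ can be written as a function of $X_0,\dots,X_{j-1}$, the same function in both models. We claim that $X$ then has density $p_{\mathbf t(x)}(x)$ under $P_h$, and likewise under $P_h^*$.

To see this, make $t_1,t_2,\dots$ adaptive one at a time, keeping the later values fixed. If the next rule takes countably many values, the claim follows by summing over the events on which it is constant. For a general rule, round it to a grid and let the mesh tend to zero. The random vectors and the densities converge by continuity in $\mathbf t$, and (4.20) provides domination.

By (4.19) and (4.20), the total variation distance is at most

$$\int\min\big(\varepsilon(\eta),C(1+|x|)^{-d_0-1}\big)dx,$$

which tends to zero with $\eta$. ∎

*End of the proof.* Under $P_h^*$, the variance of $\zeta_{kl}$ is $1+u_{kl}$ times its variance under $P_0$, where

$$u_{k0}=\frac m{m+1}h\tau a_k+O(\tau^2a_k^2),\qquad u_{kl}=-\frac{h\tau a_k}{m+1}\quad(l\ge1).$$

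Under $P_0$, the log likelihood ratio of the whole array $(\zeta_{kl})$ is

$$\tfrac12\sum u_{kl}(\xi_{kl}^2-1)-\tfrac14\sum u_{kl}^2+o_p(1).$$

By (4.9) and Lyapunov's theorem, the family $P_h^*$ satisfies the hypothesis of Theorem 2.2, for each $\eta$, with

$$J=\frac{m^2+m}{(m+1)^2}=\frac m{m+1}.$$

Take $\mathcal H$ from that theorem and $T_n=(\hat b-b_0)/(b_0\tau)$. By (4.9), $\mathcal I_n(b_h)^{1/2}(\hat b-b_h)=(1+o(1))(T_n-h)$. The factor $1+o(1)$ changes the loss by $o(1)$ uniformly. Since the loss is bounded, Lemma 4.5 transfers the risk bound from $P_h^*$ to $P_h$, with an error that vanishes with $\eta$.

It remains to check that the designs are admissible. By (4.11),

$$|g_i-g_j|\le C_\eta'\,n^{\alpha/2-1/8}(|i-j|/n)^\alpha.$$

If $\alpha<1/4$, the designs belong to $\mathcal S_n(\alpha,L)$ for large $n$. Letting $\eta\to0$, and then $\varepsilon\to0$ in Theorem 2.2, proves (b) and (c). If $\alpha=1/4$, they belong to $\mathcal S_n(1/4,L)$ once $L$ is large enough in terms of $\eta$ and $\mathcal H$. This proves Remark 3.1.

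For (a), use the equispaced design for every $h$. Then $u_{k0}=h\tau a_k$ and $u_{kl}=0$ for $l\ge1$, so Theorem 2.2 applies directly with $J=1$. ∎

### 4.4. Proof of Theorem 3.4

We show that (W) holds with probability tending to one. The result then follows from Theorem 3.1 by conditioning on the sites.

Let $k_x$ be the feature vector of $\mathcal K$ in its reproducing kernel Hilbert space. Let $f_j$ be the marginal densities, and put $\mathbf k_s=\bigoplus_jk_{s^j}$. Define

$$\mathcal C=\frac1n\sum_i\mathbf k_{s_i}\otimes\mathbf k_{s_i},\qquad\mathcal C_0=\bigoplus_j\int k_x\otimes k_x\,f_j(x)\,dx.$$

With $w=nt$, we have $D(t)=\operatorname{tr}\mathcal C(\mathcal C+w^{-1})^{-1}$. In the notation of situation (B), the same expression for $\mathcal C_0$ is

$$D_0(t)=\sum_j\operatorname{tr}\big[wf_j(\mathcal L+wf_j)^{-1}\big].$$

**The population trace.** The second derivatives of $\hat a_v$ are $O(v\langle k\rangle^{\kappa-2}(v+\langle k\rangle^\kappa)^{-2})$. The change in $\hat a_v$ when $\theta$ is replaced by $0$ has the same bound. The midpoint rule therefore gives $\sum_k\hat a_v(k)=cv^\gamma+O(v^{(d-2)/\kappa})$, where $\gamma=d/\kappa$. By Lemma 4.2,

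$$D_0(t)=N_nt^\gamma+O\big(w^{\gamma(1-2\alpha/d)}\big),\qquad N_n=cn^\gamma\sum_j\int f_j^\gamma. \tag{4.21}$$

**The effect of sampling.** Put

$$R=(\mathcal C_0+w^{-1})^{-1/2},\qquad\Delta=R(\mathcal C-\mathcal C_0)R,\qquad P=w^{-1}R^2.$$

Then

$$D(t)-D_0(t)=\operatorname{tr}P\Delta-\operatorname{tr}P\Delta^2(I+\Delta)^{-1}.$$

Since $0\le P\le I+\Delta$, the last trace lies between $0$ and $\|\Delta\|_F^2$.

The marginals are bounded below, so comparison with the uniform density gives

$$|R\mathbf k_s|^2\le p\sum_k\big(c+\mathcal L(k)/w\big)^{-1}\le Cw^\gamma.$$

Because $P\le I$ is block diagonal, $\operatorname{tr}P\Delta$ is a centered average, with variance $O(w^{2\gamma}/n)$. Likewise $E\|\Delta-E\Delta\|_F^2=O(w^{2\gamma}/n)$.

The diagonal blocks of $E\Delta$ vanish. Its block $(j,l)$ is $U_j^*B_{jl}U_l$. Here $U_j:u\mapsto\langle u,R_jk_{\cdot}\rangle$ is a contraction into $L^2(f_j)$, with $R_j$ the $j$th block of $R$. The operator $B_{jl}:L^2(f_l)\to L^2(f_j)$ has the bounded kernel $f_{jl}/(f_jf_l)$, where $f_{jl}$ is the joint density of $(s^j,s^l)$. Hence $\|E\Delta\|_F=O(1)$, and

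$$E|D(t)-D_0(t)|\le C(1+w^{2\gamma}/n).$$

Together with (4.21), this gives

$$E\int_{\underline b}^M|t^{-\gamma}D(t)-N_n|\frac{dt}t=O\big(1+N_n^{1-2\alpha/d}+N_n^{1/2}n^{\gamma(3/2+\rho)-1}\big).$$

We have $\alpha>d/4$ and $\gamma(3/2+\rho)<1$. Markov's inequality therefore gives (W), for some $\delta>0$, with probability tending to one.

**The exponential covariance.** For $|x|\le1$,

$$2\theta\sum_k\frac{e^{2\pi ikx}}{\theta^2+(2\pi k)^2}=e^{-\theta|x|}+\frac{2\cosh\theta x}{e^\theta-1}.$$

Up to a constant factor, the matrix $K$ thus differs from its periodic version by rank at most $2p$. This changes $D(t)$ by at most $2p$. The periodized marginals satisfy the hypothesis of Lemma 4.2 with exponent $\min(\alpha,1/2)>1/4$. The same proof applies. ∎

## 5. Discussion

The estimator (3.2) is related to two earlier techniques. In the slope heuristics of Birgé and Massart (2007), extended to linear smoothers by Arlot and Bach (2009), overfitted fits calibrate the unknown constant in a penalty of known shape. There the constant is the noise variance and the traces are given. Here the unknown constant is the one in the trace itself. The use of a fine scale dominated by noise to correct a coarser one also appears in Zhang, Mykland and Aït-Sahalia (2005).

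Efficient estimators that use the sites are well known; see Reiß (2011) for noisy diffusions and Castruccio (2026) for maximum likelihood in Gaussian fields. Theorems 3.1 and 3.4 show that, under their assumptions, the smoother alone is enough.

The exponent $1/4$ has a simple source. An oscillation of the spacings at the bandwidth of the smoother can have amplitude $n^{-\alpha/2}$. Its effect on the trace is quadratic, of order $n^{1/2-\alpha}$, whereas $Q(b)$ has standard deviation of order $n^{1/4}$. The same exponent is familiar from the estimation of quadratic functionals (Bickel and Ritov (1988)). The choice of $v_k^h$ in Lemma 4.4 follows the usual least favorable submodel construction, with the eigenvalue density as nuisance. The work lies in realizing it by an actual design.

The lower bound covers scoring, discretized versions of Girard's integral likelihood, the truncated series of Barry and Pace (1999), Lanczos quadrature and deflation. In each case it requires a bounded number of products and Gaussian starting vectors. It does not cover probes or preconditioners built from the sites or their ordering. Some bound on $q$ is needed, since the moments $\mathbf y'K^j\mathbf y$, $j\le2n+1$, almost surely determine the exact likelihood.

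We have not determined the minimax risk at $\alpha=1/4$ for fixed $L$, nor the best rate in Theorem 3.2(c). For $d\ge2$ we prove only the positive result, and only on the torus. A boundary is expected to add a term to the power law that (3.2) does not remove.

## References

Arlot S. and Bach F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

Barry R. and Pace R.K. (1999). Monte Carlo estimates of the log determinant of large sparse matrices. *Linear Algebra Appl.* **289**, 41–54.

Bickel P.J. and Ritov Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Birgé L. and Massart P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Relat. Fields* **138**, 33–73.

Castruccio S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

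Chen H.S., Simpson D.G. and Ying Z. (2000). Infill asymptotics for a stochastic process model with measurement error. *Statistica Sinica* **10**, 141–156.

Dereziński M., Epperly E.N. and Meyer R.A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Girard D.A. (1989). A fast 'Monte-Carlo cross-validation' procedure for large least squares problems with noisy data. *Numer. Math.* **56**, 1–23.

Girard D.A. (n.d.). A comparison of likelihood methods and their fast randomized versions for stochastic process models with measurement error. Manuscript, CNRS and Université Joseph Fourier.

Hutchinson M.F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* **19**, 433–450.

Kou S.C. (2003). On the efficiency of selection criteria in spline regression. *Probab. Theory Relat. Fields* **127**, 153–176.

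Le Cam L. and Yang G.L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, New York.

Meyer R.A., Musco C., Musco C. and Woodruff D.P. (2021). Hutch++: optimal stochastic trace estimation. *Symposium on Simplicity in Algorithms*, 142–155.

Reiß M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39**, 772–802.

Silverman B.W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12**, 898–916.

Stein M.L., Chen J. and Anitescu M. (2013). Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Statist.* **7**, 1162–1191.

van der Vaart A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wenger J., Pleiss G., Hennig P., Cunningham J.P. and Gardner J.R. (2022). Preconditioning for scalable Gaussian process hyperparameter optimization. *Proc. ICML*; arXiv:2107.00243.

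Wimmer K., Wu Y. and Zhang P. (2014). Optimal query complexity for estimating the trace of a matrix. *Proc. ICALP*, 1051–1062.

Zhang L., Mykland P.A. and Aït-Sahalia Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. *J. Amer. Statist. Assoc.* **100**, 1394–1411.
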